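\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{The dense states of compressed sensing with small $\ell_0$-norm regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least squares with an $\ell_0$ penalty has a glassy family of minima that fit the measurements without reconstructing the signal. We describe these dense states rigorously for i.i.d.\ Gaussian matrices with compression rate $\alpha<1$ and i.i.d.\ signals with a finite sixth moment. The dimension goes to infinity first, and the regularization $\lambda$ then goes to zero. The mean-squared error of the lowest dense state diverges. For a noiseless Gauss--Bernoulli signal of density $\rho_o$ it is asymptotic to $\alpha(1-\alpha)\rho_o\log(1/\lambda)/(2H(\alpha))$, where $H$ is the binary entropy. This state is the global minimizer when $\alpha<\rho_o$, and for every $\alpha<1$ when Gaussian noise is present. The barycenter of the low-lying dense states stays finite: it converges to the solution of minimum $\ell_2$ norm. We also compute the complexity of these states. In the noiseless case an overlap gap separates them from the signal for all $\rho_o<\alpha<1$, including the rates at which recovery is easy.
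\end{abstract}

\maketitle

\section{Introduction}

In compressed sensing one observes $M=\alpha N$ linear measurements $y=Fx_o$ of a signal $x_o\in\R^N$ with $\rho_oN$ non-zero entries. The most direct decoder minimizes $\|y-Fx\|^2+\lambda\|x\|_0$ with a small $\lambda$, and it succeeds when $\alpha>\rho_o$. Barbier, Lucibello, Saglietti, Krzakala and Zdeborov\'a \cite{BLSKZ} studied this cost with one step of replica symmetry breaking (1RSB) and with Approximate Survey Propagation (ASP). As $\lambda$ decreases, their solution either collapses on the signal or ends on a branch of denser configurations. They report that these configurations satisfy the measurements, lie far from each other, and keep a positive overlap with $x_o$. We ask what these dense states become as $\lambda\to0$, and what information their overlap carries.

The $\ell_0$ cost has mostly been studied with the replica method \cite{KWT,Bereyhi,BLSKZ}, which also predicts the number of supports with a given residual \cite{Nakanishi,Obuchi}. Counting arguments give rigorous one-sided bounds on the residual and on support recovery \cite{Fletcher,Reeves}. Two-sided estimates and an overlap gap are known for binary signals of vanishing density \cite{GZ}. The replica symmetric formula has been proved for some non-convex costs with Lipschitz proximal maps \cite{Vilucchio}, which excludes $\ell_0$. Recent state evolution theorems allow hard thresholding \cite{Ranasinghe,Liu}, but they describe the iterates of an algorithm and do not identify the minimizer. The errors of the minimum $\ell_2$- and $\ell_1$-norm interpolators are known and are finite for $\alpha<1$ \cite{Hastie,LiWei}. We know of no corresponding result for $\ell_0$.

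We prove two main results for Gaussian $F$ and $\alpha<1$, in the limit $N\to\infty$ followed by $\lambda\to0$. The first concerns the lowest dense state. Its support is asymptotically independent of the signal, its non-zero entries are Gaussian, and its error grows like an explicit constant times $\log(1/\lambda)$. The second concerns the average of the low-lying dense states, which is the kind of quantity a survey algorithm estimates. This average converges to the pseudo-inverse solution $F^+y$. The positive overlap of the dense states is therefore that of a linear estimator which makes no use of sparsity.

Both results have known counterparts for supports chosen without looking at $y$. The error of least squares on a fixed support is classical \cite{Breiman,Belkin}. The average of all basic solutions, weighted by squared determinants, is exactly $F^+y$ \cite{BenTal,Derezinski}, and averaging over uniformly random supports acts like ridge regression \cite{LeJeune}. Our supports form an exponentially rare family selected by the data. To show that this selection does not change the answers, we count them with an error $O(\log^{-3}(1/\lambda))$ in the entropy. The proof combines the balanced second moment of Achlioptas and Peres \cite{AP}, a conditioning in the spirit of Refs.~\cite{Bolthausen,DingSun}, a cap on the weight of one cluster \cite{COZ}, and Frieze's use of concentration \cite{Frieze}. The step specific to this problem is to balance the weights around $F^+y$.

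\section{The model}

The matrix $F\in\R^{M\times N}$ has i.i.d.\ $\cN(0,1/N)$ entries, and $M/N\to\alpha\in(0,1)$. The entries of $x_o$ are i.i.d.\ with a law $P_o$ that has a finite sixth moment. We write $Q_o>0$ for its second moment and $\rho_o=1-P_o(\{0\})$. The data and the cost are
\begin{equation}
y=Fx_o+\sigma\xi,\qquad \cL(x)=\|y-Fx\|^2+\lambda\|x\|_0 ,
\end{equation}
where $\sigma\ge0$, $\xi\sim\cN(0,I_M)$, and $F,x_o,\xi$ are independent. Let $P_\rho=(1-\rho)\delta_0+\rho\,\cN(0,1)$. The model of Ref.~\cite{BLSKZ} is $\sigma=0$ and $P_o=P_{\rho_o}$, for which $Q_o=\rho_o$.

For a set $S$ of at most $M$ coordinates, let $x^S$ be the least-squares fit supported on $S$, and let $E_S=\|y-Fx^S\|^2$. Each $x^S$ is a local minimum of $\cL$, because a small perturbation cannot remove a non-zero entry and pays $\lambda$ to create one. Define
\begin{equation}
\tau_S^2=\sigma^2+\frac1N\sum_{i\notin S}x_{o,i}^2,\qquad \tau^2=\sigma^2+(1-\alpha)Q_o,\qquad \xb=F^+y=F^{\intercal}(FF^{\intercal})^{-1}y .
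\end{equation}
Fix any $\kappa\in(0,\tau^2)$ and call $S$ \emph{uninformed} if $\tau_S^2\ge\kappa$. The \emph{dense states} are the fits $x^S$ with $S$ uninformed and $\cL(x^S)<\lambda M$. Let $x^\star$ minimize $\cL$ among all vectors with uninformed support.

In two cases $x^\star$ is the \emph{global} minimizer of $\cL$. If $\sigma>0$, take $\kappa=\sigma^2$, so that every support is uninformed. If $\sigma=0$ and $\alpha<\rho_o$, every support of size at most $M$ misses $(\rho_o-\alpha-o(1))N$ non-zero entries, so it is uninformed for a small enough constant $\kappa$. The global minimizer has such a support, since its cost is at most $\lambda M$.

We set $L=\log(1/\lambda)$ and $H(p)=-p\log p-(1-p)\log(1-p)$. The symbol $o(\cdot)$ and the words ``with high probability'' (w.h.p.) refer to $N\to\infty$ at fixed $\lambda$, and $\lambda$ is always assumed small enough. Constants $c,C>0$, and those implied by $O(\cdot)$, do not depend on $N$ or $\lambda$. We write $X\rightsquigarrow x$ if, for every $\delta>0$ and all small enough $\lambda$, w.h.p.\ $X$ is within $\delta$ of $x$. For probability laws we use the Wasserstein distance $W_2$.

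\section{Dense states at small regularization}

\subsection{The lowest state}

Define
\begin{equation}\label{eq:Sigma}
\Sigma(\ep_0)=H(\alpha-\ep_0)-\frac{\ep_0}{2}\log\frac{\tau^2L}{\lambda}.
\end{equation}
On $[0,\alpha/2]$ this function has slope $-L/2+O(\log L)$. It has a single zero $\ep_\star$ there, and $L\ep_\star\to2H(\alpha)$.

\begin{theorem}\label{th:ground}
For small enough $\lambda$, w.h.p.
\begin{equation}\label{eq:energy}
\frac{\cL(x^\star)}{\lambda N}=\alpha-\ep_\star+O(L^{-3}\log L).
\end{equation}
Moreover,
\begin{align}
L\Big(\alpha-\frac{\|x^\star\|_0}{N}\Big)&\rightsquigarrow2H(\alpha), &
\frac{L^2\|y-Fx^\star\|^2}{\lambda N}&\rightsquigarrow2H(\alpha),\\
\frac{x^\star\cdot x_o}{N}&\rightsquigarrow\alpha Q_o, &
\frac{\|x^\star-x_o\|^2}{NL}&\rightsquigarrow\frac{\alpha\tau^2}{2H(\alpha)} ,
\end{align}
and the empirical law of the pairs $(x_{o,i},\sqrt{\ep_\star}\,x_i^\star/\tau)$ tends to $P_o\otimes P_\alpha$ in the same sense.
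\end{theorem}

Thus the error of the noiseless $\ell_0$ decoder tends to infinity everywhere below the information theoretic line $\alpha=\rho_o$. With any fixed noise level $\sigma>0$, it does so for every $\alpha<1$, however sparse the signal is.

\subsection{Complexity and barycenter}

Let $\cS=\cS(\ep_0)$ be the set of uninformed supports with $\cL(x^S)\le\lambda(M-\ep_0N)$.

\begin{theorem}\label{th:bary}
Fix $a>0$. For small enough $\lambda$ and any level $\ep_0\in[a/L,\ \ep_\star-L^{-5/2}]$, w.h.p.
\begin{equation}\label{eq:bary}
\frac1N\log|\cS|=\Sigma(\ep_0)+O(L^{-2}\log L),\qquad
\frac1N\Big\|\frac1{|\cS|}\sum_{S\in\cS}x^S-F^+y\Big\|^2\le\frac{C}{\sqrt L}.
\end{equation}
Also, all but a fraction $o(1)$ of the pairs $S,S'\in\cS$ satisfy
\begin{equation}\label{eq:pairs}
\|x^S-\xb\|^2\ge cNL,\qquad |(x^S-\xb)\cdot(x^{S'}-\xb)|\le CN/\sqrt L .
\end{equation}
\end{theorem}

The states lie in nearly orthogonal directions around $F^+y$, at a distance that diverges. The range of levels includes some whose complexity tends to zero with $\lambda$. For the model of Ref.~\cite{BLSKZ} and these levels, the overlap with the signal, the overlap between states and the variance across states behave as
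\begin{equation}
m\to\alpha\rho_o,\qquad q_0\to\alpha\rho_o,\qquad V_0\sim\frac{\alpha(1-\alpha)\rho_o}{2H(\alpha)}\log\frac1\lambda .
\end{equation}
This follows from Eq.~\eqref{eq:bary} and from properties (T2) and (T3) below, which almost all the states have.

\subsection{An overlap gap at every compression rate}

Ref.~\cite{BLSKZ} asks how its hard phase relates to the overlap gap property. At small $\lambda$, a gap in the overlap of the support with the signal is present on both sides of the algorithmic transition.

\begin{corollary}\label{cor:gap}
Let $\sigma=0$, $\rho_o<\alpha<1$ and $\kappa<\kappa'<\tau^2$. For small enough $\lambda$, w.h.p.\ $\cL(x_o)<\cL(x^\star)$, and every $x$ whose support satisfies $\kappa\le\tau_S^2\le\kappa'$ has
$\cL(x)\ge\cL(x^\star)+c\lambda N/L$.
\end{corollary}

One coordinate changes $\tau_S^2$ by $o(1)$. Any path from $x^\star$ to $x_o$ that changes the support one coordinate at a time must therefore climb an extensive barrier.

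\section{Statistical mechanics of the supports}

We condition on $x_o$, whose empirical law and first six moments converge, and we identify $M/N$ with $\alpha$. The level satisfies $a\le L\ep_0\le2H(\alpha)+1$, and $\Sigma$ stands for $\Sigma(\ep_0)$. To a support size $k$ we attach
\begin{equation}
d=M-k,\qquad \rho=\frac kN,\qquad \ep=\frac dN=\ep_0\Big(1+\frac wL\Big),\qquad T=\lambda\Big(1-\frac{\ep_0}{\ep}\Big)=\frac{\lambda w}{L+w}.
\end{equation}
Almost surely, an uninformed $S$ of size $k$ belongs to $\cS$ if and only if $w>0$ and $E_S\le Td$. A subscript $S$ on a vector or a matrix selects the coordinates or columns in $S$.

\subsection{The annealed count}

For fixed $S$ we have $y=F_Sx_{o,S}+\tau_S\zeta$, with $\zeta$ standard Gaussian and independent of $F_S$. The classical distribution theory of least squares gives
\begin{equation}\label{eq:LS}
E_S\overset{d}{=}\tau_S^2\chi_d^2,\qquad (x^S-x_o)_S\overset{d}{=}\tau_S\sqrt{N/\chi^2_{d+1}}\;z ,
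\end{equation}
where $z\sim\cN(0,I_k)$ is independent of $\chi^2_{d+1}$. Moreover $E_S$ is independent of $(F_S,x^S)$.

Call $S\in\cS$ \emph{$\delta$-typical} if:
\begin{itemize}
\item[(T1)] $|w-1|\le\delta$ and $E_S\ge(1-\delta)Td$;
\item[(T2)] the empirical law of $(x_{o,i},\sqrt{\ep_0}\,x_i^S/\tau)$ is within $\delta$ of $P_o\otimes P_\alpha$;
\item[(T3)] $|x^S\cdot x_o/N-\alpha Q_o|\le\delta$;
\item[(T4)] the least singular value satisfies $s_{\min}(F_S)\ge\ep_0^2$.
\end{itemize}

\begin{lemma}\label{lem:first}
We have $\E|\cS|\le e^{N(\Sigma+C/L^2)}$. For each $\delta\in(0,1/2)$ and small enough $\lambda$, the expected number of $S\in\cS$ that are not $\delta$-typical is at most $e^{N(\Sigma-c_\delta/L)}$, with $c_\delta>0$. Finally, w.h.p.\ $\max_{S\in\cS}\|x^S\|^2/N$ is bounded by a number depending only on $\lambda$.
\end{lemma}

\begin{proof}
Let $S$ be uniform among the sets of size $k\le M$. The mean of $\tau_S^2$ is at least $\tau^2-o(1)$. Hoeffding's comparison with sampling with replacement, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$, give
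\begin{equation}\label{eq:mgf}
\E_S\,e^{sN(\tau^2-\tau_S^2)}\le e^{Cs^2N+o(N)}\qquad\text{for bounded }s\ge0 .
\end{equation}
For uninformed $S$ we have $(\tau/\tau_S)^d\le1+e^{d(\tau^2-\tau_S^2)/(2\kappa)}$. Also $\PP(\chi_d^2\le ud)\le(eu)^{d/2}$. The expected number of $S\in\cS$ of size $k$ is thus at most $e^{Nf}$, where
\begin{equation}\label{eq:f}
f=H(\alpha-\ep)+\frac\ep2\log\frac{eT}{\tau^2}+C\ep^2
\le\Sigma+\frac{\ep_0}{2}\Big[1+\log w-\Big(1-\frac{C'}L\Big)w\Big]+\frac{C'}{L^2}.
\end{equation}
The inequality holds for all $w>0$. It uses the concavity of $H$, the bound $\ep^2\le\ep_0^2+2(\ep-\ep_0)$, and $\ep\log\frac{w}{L+w}\le\ep_0\log\frac wL$. The bracket is at most $O(1/L)$, which proves the first claim.

For $|w-1|>\delta$ the bracket is at most $-c_\delta$. Requiring $E_S<(1-\delta)Td$ multiplies the bound by $(1-\delta)^{d/2}$. This deals with (T1), and we may now assume $d\asymp N/L$.

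Fix $\delta'$ much smaller than $\delta$. For all but a fraction $e^{-cN}$ of the sets $S$, the empirical law of $(x_{o,i},1_{i\in S})$ is within $\delta'$ of $P_o\otimes\mathrm{Bernoulli}(\alpha)$. The other sets are negligible, because $(\tau/\tau_S)^d\le e^{CN/L}$. For the remaining sets, Eq.~\eqref{eq:LS} gives (T2) and (T3) unless one of the following events occurs:
\begin{itemize}
\item $|\chi^2_{d+1}/d-1|>\delta'$;
\item $|z\cdot x_{o,S}|>\delta'N\sqrt{\ep_0}$;
\item the empirical law of $(x_{o,i},z_i)_{i\in S}$ is farther than $\delta'$ from the product of its first marginal with $\cN(0,1)$.
\end{itemize}
Each has probability at most $e^{-c_\delta N/L}$. So does the failure of (T4), by the bound
$\PP\big(\sqrt N s_{\min}(F_S)\le u(\sqrt M-\sqrt{k-1})\big)\le(Cu)^{d+1}+e^{-cM}$ of Ref.~\cite{RV}. These events are independent of $E_S$, so their probabilities multiply $e^{Nf}$.

The last claim follows from Eq.~\eqref{eq:LS}, the inequality $d\ge\ep_0N$, and a union bound over $2^N$ sets.
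\end{proof}

Theorem~\ref{th:ground} therefore needs a lower bound on $N^{-1}\log|\cS|$ with an error much smaller than $1/L$. Theorem~\ref{th:bary} needs matching bounds with an error much smaller than $1/L^2$. We obtain both after conditioning on $\xb$.

\subsection{Conditioning on the pseudo-inverse solution}

Let $\cR$ be the row space of $F$, and let $P_U$ denote the orthogonal projector on a subspace $U$. From now on we also condition on $P_\cR x_o$ and $F^+\xi$. (We draw $\xi$ even when $\sigma=0$.) This fixes $\xb=P_\cR x_o+\sigma F^+\xi$ and
\begin{equation}
U_0=\mathrm{span}(x_o,P_\cR x_o,F^+\xi),\qquad \Pi=I-P_{U_0}.
\end{equation}
By rotation invariance, $U_0$ is distributed as the span of $x_o$ and two independent Gaussian vectors. By the same invariance and standard Wishart estimates, w.h.p.
\begin{equation}\label{eq:xbar}
\frac{\xb\cdot x_o}N=\alpha Q_o+o(1),\qquad \frac{\|\xb\|^2}{N}=\frac{\alpha\tau^2}{1-\alpha}+o(1),\qquad \frac1N\sum_i\xb_i^6\le C .
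\end{equation}
Also w.h.p., $\|x_o-P_\cR x_o\|^2\ge cN$ and the non-zero singular values of $F$ lie in $[c,C]$. We always write
\[
g=x-\xb,\qquad g'=x'-\xb,\qquad g^S=x^S-\xb,
\]
so that $\|y-Fx\|=\|Fg\|$. The next lemma is proved in App.~\ref{app:cond}.

\begin{lemma}\label{lem:cond}
On an enlarged probability space there is an $(M-2)\times N$ matrix $G$ with i.i.d.\ $\cN(0,1/N)$ entries, independent of the conditioning, such that for all $v\in\R^N$
\begin{equation}
\|Fv\|\ge\|G\Pi v\|,\qquad \E\big[\|F\Pi v\|^2-\|G\Pi v\|^2\,\big|\,G\big]\le4\|v\|^2/N .
\end{equation}
\end{lemma}

\subsection{Two product measures}

Call $(k,\Delta)$ \emph{admissible} if $w$ and $\ep\Delta/\tau^2$ both lie in $[1/2,2]$. Then $\Delta\asymp L$ and $T\asymp\lambda/L$. Define $p_i\in(0,1)$ by
\begin{equation}
\logit p_i=h+\frac{\xb_i^2}{2\rho^2\Delta},\qquad\text{with $h$ chosen so that }\sum_ip_i=k .
\end{equation}
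The logistic function is Lipschitz, so $h=\logit\rho+O(1/L)$, $p_i\ge\alpha/2$ and $|p_i-\rho|\le C(1+\xb_i^2)/L$. Set
\begin{equation}
\mu=\bigotimes_i\big[(1-p_i)\delta_0+p_i\,\cN(\xb_i/p_i,\Delta)\big],\qquad
\mu_0=\bigotimes_i\big[(1-p_i)\delta_0+p_i\,\cN(\xb_i/\rho,\Delta)\big].
\end{equation}
The measure $\mu$ has mean exactly $\xb$, which is what the second moment requires. The measure $\mu_0$ will be used to bound volumes. They are very close, since by Eq.~\eqref{eq:xbar}
\begin{equation}\label{eq:KL}
\|\E_{\mu_0}x-\xb\|^2\le\frac{CN}{L^2},\qquad
\mathrm{KL}(\mu\|\mu_0)=\sum_i\frac{p_i\xb_i^2}{2\Delta}\Big(\frac1{p_i}-\frac1\rho\Big)^2\le\frac{CN}{L^3}.
\end{equation}

Let $\vol$ be the sum of the Lebesgue measures on all coordinate subspaces $\R^S$. Per coordinate, the entropy of $\mu$ relative to $\vol$ and the variance of $\mu$ are
\begin{equation}\label{eq:Omega}
\Omega=\frac1N\sum_iH(p_i)+\frac\rho2\log(2\pi e\Delta)=H(\rho)+\frac\rho2\log(2\pi e\Delta)+O(L^{-2}),\qquad
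r=\frac{\E_\mu\|g\|^2}{N}=\rho\Delta+\tau^2+O(L^{-1}).
\end{equation}
Define the shell
\[
\cB=\big\{x:\ k-N^{3/4}\le\|x\|_0\le k,\ \ \big|\|g\|^2-rN\big|\le N^{3/4}\big\}.
\]
By the choice of $p_i$, the function $\log(d\mu_0/d\vol)$ is affine in $(\|x\|_0,\|g\|^2,g\cdot\xb)$, and its last coefficient is $O(1/L)$. Under $\mu$ these three quantities have means $(k,rN,0)$, and the function has mean $-N\Omega-\mathrm{KL}(\mu\|\mu_0)$. Hence
\begin{equation}\label{eq:vol}
\vol\le e^{N(\Omega+C/L^3)}\mu_0\qquad\text{on }\cB\cap\{|g\cdot\xb|\le N/L^3\}.
\end{equation}

Finally, put
\begin{equation}\label{eq:Sigma1}
D=\int_\ep^\alpha\log u\,du,\qquad \Lambda=\frac\rho2\log(2\pi eT)-\frac D2,\qquad
\Sigma_1(k,\Delta)=\Omega+\frac\alpha2\log\frac{eT}{r}-\Lambda .
\end{equation}
The three terms of $\Sigma_1$ are the exponents of the available volume, of the probability that one point fits the data, and of the volume of one state. Let $\Sigma_1^*$ be the maximum of $\Sigma_1$ over admissible pairs. Substituting Eq.~\eqref{eq:Omega} gives
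\[
\Sigma_1=H(\rho)+\frac\ep2\log\frac{eT}{\ep\Delta}+\frac\alpha2\log\frac{\alpha\Delta}{r}+O(L^{-2}).
\]
At $\Delta=\tau^2/\ep$ we have $r=\alpha\Delta+O(1/L)$, so the third term is $O(L^{-2})$. Taking also $w=1+o(1)$, we get
\begin{equation}\label{eq:compare}
\Sigma_1^*\ge\Sigma-CL^{-2}\log L .
\end{equation}

We next control the angle between $g$ and a fixed subspace. Call a subspace $U$ \emph{spread} if $\|v_I\|^2\le\eta\|v\|^2$ for all $v\in U$ and all sets $I$ with $|I|\le\eta_1N$. The constant $\eta\in(0,1/2)$ depends only on $\alpha$ and is fixed in App.~\ref{app:angles}. By uniform integrability we can then choose $\eta_1,\delta_1>0$ such that w.h.p.\ the following holds:
\begin{quote}
($*$) The subspace $U_0+\R v$ is spread whenever $\|P_{U_0}v\|\le\|v\|/2$ and some multiple of $v$ has an empirical law within $\delta_1$ of $P_\alpha$.
\end{quote}
In particular $U_0$ is spread.

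\begin{lemma}\label{lem:angles}
There are constants $\bar q,\gamma>0$ and $b\in(0,1/10)$ with the following property. Let $(k,\Delta)$ be admissible and let $U$ be spread, with $\dim U\le4$. Put $t=\lambda^b$, $q=\|P_Ug\|/\|g\|$ and $J=(1-q^2)^{-M/2}$. Then, for $0\le q_1\le\bar q$,
\begin{align}
\int_{\cB\cap\{q\le\bar q\}}J\,d\mu&\le e^{o(N)},\label{eq:a}\\
\int_{\cB\cap\{q_1\le q\le\bar q\}}J\,d\mu_0&\le e^{N(C/L^3-\gamma q_1^2)},\label{eq:b}\\
\int_{\cB\cap\{q\ge\bar q,\ 1-q^2\ge t^5\}}J\,d\vol&\le e^{N(\Omega-\gamma)} .\label{eq:c}
\end{align}
\end{lemma}

The proof is in App.~\ref{app:angles}. The remaining range $1-q^2<t^5$ is handled by counting supports. Let $j=\lceil N/L^2\rceil$. Call $x'$ \emph{soft} if
\[
\|(x'+v)_I\|\le3t^2\sqrt N
\]
for some $v\in U_0$ with $\|v\|\le L\sqrt N$ and some $j$-element subset $I$ of the support of $x'$.

The possible $v$ have a $t^2\sqrt N$-net whose size does not depend on $N$. There are at most $(eL^2)^j$ sets $I$. A Gaussian vector in $\R^j$ with covariance $\Delta I$ lies in a given ball of radius $4t^2\sqrt N$ with probability at most $(Ct^2L)^j$. Therefore
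\begin{equation}\label{eq:soft}
\mu(\text{soft}),\ \mu_0(\text{soft})\le t^j\le e^{-bN/L}.
\end{equation}
Suppose that $x'$ is not soft, and that some multiple of $x$ is within $3t^2\sqrt N$ of $x'+v$, with $v$ as above. Then the support of $x$ misses fewer than $j$ elements of the support of $x'$. Admissible sizes differ by $O(N/L^2)$. So, when $x$ and $x'$ lie in admissible shells and $x'$ is given,
\begin{equation}\label{eq:cluster}
\text{the support of such an $x$ takes at most }e^{CNL^{-2}\log L}\text{ values.}
\end{equation}

\subsection{The balanced second moment}

\begin{proposition}\label{prop:lower}
There is a constant $C_0$ such that, if $\Sigma_1^*\ge C_0L^{-2}\log L$, then w.h.p.\ $|\cS|\ge e^{N(\Sigma_1^*-C/L^3)}$.
\end{proposition}

\begin{proof}
Take $(k,\Delta)$ attaining $\Sigma_1^*$. Let $\cT$ be the set of $x\in\cB$, with support denoted by $S$, such that:
\begin{itemize}
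\item $d\mu/d\vol=e^{-N\Omega+o(N)}$ at $x$, and $\|P_{U_0}g\|\le N^{1/4}$;
\item $S$ is uninformed and $\|\xb_{S^c}\|^2\ge cN$;
\item $\R g$ is spread and $x$ is not soft.
\end{itemize}
Under $\mu$ the vector $g$ is centered with independent coordinates. The event $\|x\|_0\le k$ has probability tending to $1/2$. The other conditions hold w.h.p., by Chebyshev's inequality, ($*$) and Eq.~\eqref{eq:soft}. Thus $\mu(\cT)\ge1/3$.

\emph{Step 1: the tilted matrix.} Fix $x\in\cT$ and tilt the law of $G$ by $e^{-\|Gg\|^2/(2T)}$. Under the tilted law,
\[
G=\omega g^{\intercal}/\|g\|^2+G^\perp .
\]
Here $\omega$ has i.i.d.\ centered Gaussian entries of variance $\beta T+o(1)$, with $\beta=r/(r+T)<1$. The matrix $G^\perp$ is an independent untilted matrix projected on $g^\perp$. We claim that the following event $\mathcal A_x$ has tilted probability $1-o(1)$:
\begin{itemize}
\item[(i)] $\det(G_S^{\intercal}G_S)\ge e^{ND-o(N)}$ and $\min_{u\in\R^S}\|G(u-\xb)\|^2\ge T(d-N/L^3)$;
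\item[(ii)] there is $\tilde x\in\R^S$ such that $\tilde g=\tilde x-\xb$ satisfies $\|\tilde g\|^2\le2rN$, $\|P_{U_0}\tilde g\|\le N^{1/4}$ and $\|G\tilde g\|^2\le\beta Td+o(N)$.
\end{itemize}

For (i), note that $G_S^\perp$ has the law of $\Gamma(I-g_Sg_S^{\intercal}/\|g\|^2)^{1/2}$, where $\Gamma$ has i.i.d.\ $\cN(0,1/N)$ entries. The only eigenvalue of the bracket different from $1$ is $\|\xb_{S^c}\|^2/\|g\|^2\ge c/L$. W.h.p.\ $s_{\min}(\Gamma)\ge c/L$. Also $\det(\Gamma^{\intercal}\Gamma)=e^{ND+o(N)}$ w.h.p., since it is a normalized product of independent chi-square variables. By independence, the squared distance from $\omega$ to the range of $G_S^\perp$ is $\beta Td+o(N)$.

Now $G_S-G_S^\perp$ has rank one and norm at most $\sqrt T\le\lambda^{1/3}s_{\min}(G_S^\perp)$. It changes the determinant by a bounded factor, and the projector on the range by $O(\lambda^{1/3})$ in norm. The minimum in (i) is the squared distance from $\omega$ to the range of $G_S$, so (i) follows.

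For (ii), minimize $\|\omega+Gu\|$ over $u\in\R^S\cap U_0^\perp\cap g^\perp$ and put $\tilde x=x+u$. This space has dimension $k-o(N)$, and on it $G$ is Gaussian and independent of $\omega$. The squared minimum is $\beta Td+o(N)$, and it is attained at a point with $\|u\|\le CL\sqrt{TN}$.

\emph{Step 2: the weight of one support.} Let
\[
Z=\int_\cT e^{-\|Gg\|^2/(2T)}\,1_{\mathcal A_x}\,d\mu(x)=\sum_SZ_S ,
\]
where $Z_S$ is the contribution of the support $S$. By Step 1, $\E Z=(1+r/T)^{-M/2}e^{o(N)}$. By (i) and Gaussian integration over $\R^S$, we always have
\begin{equation}\label{eq:cap}
Z_S\le e^{-N\Omega+o(N)}(2\pi T)^{k/2}e^{-ND/2}e^{-(d-N/L^3)/2}\le e^{-N(\Sigma_1^*-2/L^3)}\,\E Z .
\end{equation}

\emph{Step 3: the second moment.} Let $q$ be the absolute cosine of the angle between $g$ and $g'$. For $x,x'\in\cT$, a $2\times2$ Gaussian integral gives
\[
\E\,e^{-(\|Gg\|^2+\|Gg'\|^2)/(2T)}\le(\E Z)^2(1-q^2)^{-M/2}e^{o(N)} .
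\]
Apply Eqs.~\eqref{eq:a} and \eqref{eq:c} with $U=\R g'$, and recall the density of $\mu$ on $\cT$. The pairs with $1-q^2\ge t^5$ contribute at most $e^{o(N)}(\E Z)^2$ to $\E Z^2$.

If $1-q^2<t^5$, then $\|g-g'\|$ or $\|g+g'\|$ is at most $t^2\sqrt N$. So either $x$ is that close to $x'$, or $-x$ is that close to $x'-2\xb$. By Eqs.~\eqref{eq:cluster} and \eqref{eq:cap}, these pairs contribute at most $(\E Z)^2$ when $C_0$ is large.

The Paley--Zygmund inequality now gives $\PP(Z\ge\E Z/2)\ge e^{-o(N)}$. On this event, Eq.~\eqref{eq:cap} shows that at least $\frac12e^{N(\Sigma_1^*-2/L^3)}$ uninformed supports of size at most $k$ carry a point as in (ii).

\emph{Step 4: high probability.} By Gaussian concentration, w.h.p.\ $G$ is within Frobenius distance $o(1)$ of a matrix in this event. The points $\tilde x$ found for that matrix satisfy (ii) for $G$ as well, with a larger $o(N)$ term. Choose them as functions of $G$. By Lemma~\ref{lem:cond} and Markov's inequality, w.h.p.\ at least half of them satisfy $\|F\Pi\tilde g\|^2\le\|G\Pi\tilde g\|^2+\sqrt N$. For these points $\|F\tilde g\|^2\le\beta Td+o(N)\le Td$. Their cost is at most $Td+\lambda k=\lambda(M-\ep_0N)$, so their supports belong to $\cS$.
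\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ground}]
Let $C_1$ be a large constant. At the level $\ep_0=\ep_\star+C_1L^{-3}$, Lemma~\ref{lem:first} shows that $\cS$ is empty w.h.p. At the level $\ep_0=\ep_\star-C_1L^{-3}\log L$, Eq.~\eqref{eq:compare} and Proposition~\ref{prop:lower} show that it is not. This proves Eq.~\eqref{eq:energy}.

At the second level $\Sigma=O(L^{-2}\log L)$, which is less than $c_\delta/L$ for small $\lambda$. By Lemma~\ref{lem:first}, w.h.p.\ every member of $\cS$ is $\delta$-typical, including the support of $x^\star$. Since $\delta$ is arbitrary and $Td=\lambda N\ep_0w/L$, the stated limits follow from (T1)--(T3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
We have $\cL(x_o)=\lambda N(\rho_o+o(1))$, so the first claim follows from Eq.~\eqref{eq:energy}. By Eq.~\eqref{eq:mgf}, the sets with $\tau_S^2\le\kappa'$ form a fraction at most $e^{-c'N}$ of the sets of any size $k\le M$. For those with $\tau_S^2\ge\kappa$ we have $(\tau/\tau_S)^d\le e^{C\ep N}$. Repeat Eq.~\eqref{eq:f} with $C\ep-c'$ in place of $C\ep^2$. The expected number of such sets in $\cS$ is at most $e^{N(\Sigma+C/L-c')}$. This tends to zero at the level $\ep_0=\ep_\star-2c/L$ if $c$ is small. Comparing this level with Eq.~\eqref{eq:energy} gives the barrier.
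\end{proof}

\subsection{Pairs of states}

\begin{proof}[Proof of Theorem~\ref{th:bary}]
In the given range $\Sigma\ge L^{-3/2}/3$. By Eq.~\eqref{eq:compare}, Proposition~\ref{prop:lower} applies and gives w.h.p.
\begin{equation}\label{eq:many}
|\cS|\ge e^{N(\Sigma_1^*-C/L^3)}\ge e^{N(\Sigma-C'L^{-2}\log L)} .
\end{equation}
Together with Lemma~\ref{lem:first}, this proves the formula for $\log|\cS|$. Fix a small constant $\delta$. The same two bounds show that all but a fraction $o(1)$ of the members of $\cS$ are $\delta$-typical. These satisfy the first inequality of Eq.~\eqref{eq:pairs}, by (T2). For the second inequality we turn counts of supports into volumes.

\emph{Step 1: an ellipsoid around each state.} For typical $S$ of size $k$, let
\[
\mathcal E_S=\{x\in\R^S:\|F(x-x^S)\|^2\le Tk\}.
\]
The variable $N^k\det(F_S^{\intercal}F_S)$ is a product of independent $\chi_i^2$ variables with $d<i\le M$. Before conditioning, we therefore have $\E\det(F_S^{\intercal}F_S)^n=e^{nND+o(N)}$ for each fixed $n$. Markov's inequality with $n$ large and a union bound show that w.h.p.\ $\vol(\mathcal E_S)\ge e^{N\Lambda-o(N)}$ for all these $S$.

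Every $x\in\mathcal E_S$ has $\|G\Pi g\|^2\le\|Fg\|^2\le TM$, and hence $\|P_\cR g\|\le C\sqrt{TN}$. By (T4), $x$ is within $\lambda^{1/3}\sqrt N$ of $x^S$. With (T2), (T3), Eq.~\eqref{eq:xbar} and ($*$), we get
\begin{equation}\label{eq:props}
\frac{\|g\|^2}{N}=(1+O(\delta))\frac{\alpha\tau^2}{\ep_0},\qquad |g\cdot\xb|\le\frac N{L^3},\qquad
\frac{\|P_{U_0}g\|^2}{\|g\|^2}\le\frac{C\delta^2}{L},\qquad U_0+\R g\text{ is spread}.
\end{equation}
Since $r$ is continuous in $\Delta$, polynomially many admissible shells cover these points, and Eq.~\eqref{eq:vol} applies to them.

\emph{Step 2: the probability of fitting.} Fix $x,x'$ satisfying Eq.~\eqref{eq:props}, in shells with parameters $(k,r,T)$ and $(k',r',T')$. Let $J'$ be the factor of Lemma~\ref{lem:angles} for $g'$ and the subspace $U_0$. Let $J$ be the factor for $g$ and $U_0+\R g'$. Bound the Gaussian density of $G\Pi g'$ by its maximum, and then do the same for the conditional density of $G\Pi g$. Up to factors $e^{o(N)}$,
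\begin{equation}\label{eq:fit}
\PP\big(\|G\Pi g'\|^2\le T'M\big)\le\Big(\frac{eT'}{r'}\Big)^{M/2}J',\qquad
\PP\big(\|G\Pi g\|^2\le TM\,\big|\,G\Pi g'\big)\le\Big(\frac{eT}{r}\Big)^{M/2}J .
\end{equation}
To bound a number of supports, or of pairs, we integrate these probabilities over a region containing their ellipsoids. We then apply Markov's inequality and divide by the volumes of the ellipsoids. By Eq.~\eqref{eq:Sigma1}, each support contributes at most $e^{N\Sigma_1^*}$ times the corresponding integral $e^{-N\Omega}\int J\,d\vol$.

\emph{Step 3: close pairs.} Call a typical pair $(S,S')$ \emph{close} if $g^S$ is within $t^2\sqrt N$ of $U_0+\R g^{S'}$. By Eq.~\eqref{eq:props}, we can then write $x^S=\theta x^{S'}+v$ up to an error $t^2\sqrt N$, with $|\theta|\ge1/2$, $v\in U_0$ and $\|v\|\le C\sqrt N$. If $\mathcal E_{S'}$ contains a point with support $S'$ that is not soft, Eq.~\eqref{eq:cluster} shows that $S'$ has at most $e^{CNL^{-2}\log L}=o(|\cS|)$ close partners.

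Otherwise almost every point of $\mathcal E_{S'}$ is soft. By Eq.~\eqref{eq:props}, $J'\le e^{C\delta^2N/L}$. Step 2, with Eqs.~\eqref{eq:vol} and \eqref{eq:soft}, shows that for small $\delta$ the number of such $S'$ is w.h.p.\ at most $e^{N(\Sigma_1^*-b/(2L))}=o(|\cS|)$. So close pairs form a fraction $o(1)$ of all pairs.

\emph{Step 4: the other pairs.} Let $K$ be a large constant. Consider the typical pairs that are not close and satisfy $|g^S\cdot g^{S'}|>KN/\sqrt L$. For $x\in\mathcal E_S$ and $x'\in\mathcal E_{S'}$, the cosine $q$ between $g$ and $U_0+\R g'$ satisfies
\[
q\ge cKL^{-3/2},\qquad 1-q^2\ge t^5 .
\]
Integrate first over $x$, using Eqs.~\eqref{eq:vol} and \eqref{eq:b} for $q\le\bar q$ and Eq.~\eqref{eq:c} for $q\ge\bar q$. Then integrate over $x'$, using Eqs.~\eqref{eq:vol} and \eqref{eq:b} with $U=U_0$ and $q_1=0$. W.h.p.\ the number of these pairs is at most
\[
\exp\big[N\big(2\Sigma_1^*+(C-cK^2)L^{-3}\big)\big].
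\]
By the first inequality in Eq.~\eqref{eq:many}, this is $o(|\cS|^2)$ for large $K$. This proves Eq.~\eqref{eq:pairs}.

Finally, the squared distance from the barycenter to $\xb$ is $|\cS|^{-2}\sum_{S,S'}g^S\cdot g^{S'}$. The exceptional pairs contribute $o(N)$, by the last claim of Lemma~\ref{lem:first}. The others contribute at most $KN/\sqrt L$.
\end{proof}

\section{Conclusion}

For Gaussian matrices with $\alpha<1$, we described the dense states of the $\ell_0$ cost in the limit $N\to\infty$ followed by $\lambda\to0$. The lowest one saves about $2H(\alpha)N/L$ coordinates compared with an ordinary basic solution. It does so through a chance fit on a support that is almost unrelated to the signal. Its error diverges logarithmically, while the average over the low-lying states tends to $F^+y$.

These states exist at every $\alpha<1$. Their presence at small $\lambda$, and the barrier around them, therefore do not distinguish the easy phase of Ref.~\cite{BLSKZ} from the hard one. This suggests that the transition is decided at the intermediate values of $\lambda$ visited by the annealing.

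Our theorems concern the cost function. We have not analyzed the ASP iteration, and it remains open whether its dense fixed point also tends to $F^+y$. We have also not quantified how small $\lambda$ must be. The corrections are powers of $1/\log(1/\lambda)$, so the limits may be approached slowly in simulations.

\appendix

\section{The conditional law of the measurement matrix}\label{app:cond}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Given $\cR$, the restriction $W$ of $F^{\intercal}F$ to $\cR$ is Wishart with $N$ degrees of freedom and scale $I/N$. Given $F$, the vector $z=F^+\xi$ has law $\cN(0,W^{-1})$ on $\cR$. By Bayes' formula, given $\cR$ and $z$, the matrix $W$ is Wishart with $N+1$ degrees of freedom and scale $(NI+zz^{\intercal})^{-1}$.

Split $\cR$ orthogonally as $\mathrm{span}(P_\cR x_o,z)\oplus\cR'$. Since $x_o-P_\cR x_o$ is orthogonal to $\cR$, we have $\cR'\subset U_0^\perp$. By rotation invariance, $\cR'$ is a uniform $(M-2)$-dimensional subspace of $U_0^\perp$, which has dimension $N-3$.

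In this splitting, $W=A^{\intercal}A$ with $A=[A_0\ A']$ a matrix with $N+1$ rows. The block $A'$ has i.i.d.\ $\cN(0,1/N)$ entries and is independent of the two columns of $A_0$. Choose, as a function of $A_0$, an orthogonal projector $Q$ of rank $N-3$ with $QA_0=0$. Then
\[
W\succeq A^{\intercal}QA=A'^{\intercal}QA'=:W' ,
\]
and $W'$ is Wishart on $\cR'$ with $N-3$ degrees of freedom and scale $I/N$.

Extended by zero, $W'$ has exactly the law of $\Pi G^{\intercal}G\Pi$. We may thus draw $G$ from its conditional law given $\Pi G^{\intercal}G\Pi=W'$. This proves the first inequality. On $\cR'$, the form $W-W'$ equals $A'^{\intercal}(I-Q)A'$. Given $\cR'$, this is Wishart with four degrees of freedom and is independent of $W'$. Since $P_\cR\Pi v\in\cR'$, the second inequality follows.
\end{proof}

\section{Angles with a spread subspace}\label{app:angles}

\begin{proof}[Proof of Lemma~\ref{lem:angles}]
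\emph{Small cosines.} Let $\nu$ be $\mu$ or $\mu_0$. Under $\nu$ we have $x_i=B_i(m_i+\sqrt\Delta Z_i)$, where $B_i$ is Bernoulli$(p_i)$, $Z_i$ is standard Gaussian, and $m_i^2\le8\Delta(\logit p_i-h)$. The Kearns--Saul inequality \cite{KS} states that
\[
\log\E e^{s(B_i-p_i)}\le\frac{(2p_i-1)s^2}{4\logit p_i}\le s^2\min\Big\{\frac18,\frac1{4|\logit p_i|}\Big\}.
\]
Hence $Y_i=(x_i-\E_\nu x_i)/\sqrt\Delta$ satisfies $\log\E e^{sY_i}\le K_0s^2/2$ for all $s$, with $K_0$ depending only on $\alpha$. Put $\alpha'=(1+\alpha)/2$, and fix $\eta\in(0,1/2)$ so that $\alpha/(\alpha+(K_0+1)\eta)>\alpha'$.

Let $v\in U$ with $\|v\|^2=N$. For a large constant $B$, at most $\eta_1N$ coordinates have $|v_i|>B$ or $|\xb_i|>B$. They carry at most $\eta N$ of $\|v\|^2$. On the other coordinates $\mathrm{Var}\,Y_i=\alpha+O(1/L)$, so $\log\E e^{sv_iY_i}\le(\alpha+\eta)s^2v_i^2/2$ for $|s|$ below a constant. For such $s$,
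\[
\log\E e^{s\,v\cdot Y}\le\big(\alpha+(K_0+1)\eta\big)s^2N/2 .
\]
Recall that $r/\Delta=\alpha+O(1/L)$. Chernoff's bound and a fine net of bounded size in the unit sphere of $U$ give, for a small constant $\bar q$,
\begin{equation}\label{eq:tail}
\nu\big(\|P_U(x-\E_\nu x)\|\ge u\sqrt{rN}\big)\le Ce^{-\alpha'u^2N/2}\qquad(0\le u\le2\bar q).
\end{equation}

Decrease $\bar q$ so that $J\le e^{\alpha''q^2N/2}$ for $q\le\bar q$, with some $\alpha''<\alpha'$. Since $\E_\mu x=\xb$, summing Eq.~\eqref{eq:tail} over intervals of $q$ of length $1/N$ proves Eq.~\eqref{eq:a}. For $\mu_0$, Eq.~\eqref{eq:KL} shifts $q$ by at most $CL^{-3/2}$. The inequality
\[
\alpha''q^2-\alpha'(q-CL^{-3/2})_+^2\le C'L^{-3}-2\gamma q^2 ,
\]
valid for small $\gamma$, then proves Eq.~\eqref{eq:b}.

\emph{Large cosines.} Let $u\ge\bar q$ with $1-u^2\ge t^5$. If $x\in\cB$ and $q\ge u$, there is $v\in U$ with
\[
\|v\|^2=u^2rN,\qquad \|g-v\|^2\le(1-u^2)rN+o(N).
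\]
We may take $v$ in a net of polynomial size. For fixed $v$ and $S$, this condition confines $x\in\R^S$ to a ball of squared radius
\[
(1-u^2)rN-\|(v+\xb)_{S^c}\|^2+o(N).
\]

The coordinates with $v_i^2\ge u^2r/2$ carry at least half of $\|v\|^2$. Since $U$ is spread, there are more than $\eta_1N$ of them. For all but a fraction $e^{-cN}$ of the supports, at least $(1-\alpha)\eta_1N/2$ of these coordinates lie outside $S$. In that case $\|(v+\xb)_{S^c}\|^2\ge crN$, because $\|\xb\|^2=O(rN/L)$, and the volume of the ball is reduced by a factor $e^{-c'N}$. Summing over both kinds of supports,
\[
\vol(\cB\cap\{q\ge u\})\le e^{-c''N}\binom Nk\Big(\frac{2\pi e(1-u^2)r}{\rho}\Big)^{k/2}\le(1-u^2)^{k/2}e^{N(\Omega-c''+C/L)} .
\]
Multiplying by $(1-u^2)^{-M/2}$ leaves the factor $(1-u^2)^{-d/2}\le t^{-5d/2}\le e^{CbN}$. Choose $b$ and $\gamma$ small compared with $c''$, and sum over intervals of $q$ as before. This proves Eq.~\eqref{eq:c}.
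\end{proof}

\end{document}
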